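# Wavelet Moment Matching at the Cramér–Rao Bound: A Uniform Finite-Sample Theory for Inertial Sensor Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic errors of inertial sensors are commonly calibrated by matching empirical and model-implied wavelet variances. Guerrier et al. showed that such estimators are asymptotically normal and identified the best weighting for a given set of moments. We strengthen both conclusions for Gaussian signals composed of quantization noise, white noise, power-law noises, a random walk, Gauss–Markov processes and a drift. We construct a wavelet bank that depends only on the signal length and prove a Berry–Esseen bound for the resulting estimator, normalized by the exact Fisher information. The estimator is thus efficient in the Cramér–Rao sense. The bound holds with one constant over the whole non-compact parameter space, requires no preliminary estimate, and is of order $T^{-1/2}\log^4T$ at each fixed parameter. In contrast, the efficiency of all estimators that match Allan variances at dyadic scales can be arbitrarily small.

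**Index Terms.** Allan Variance, Wavelet Variance, Generalized Method of Wavelet Moments, Cramér–Rao Bound, Berry–Esseen Bound, Gauss–Markov Process

## I. Introduction

The error signal of an inertial sensor is usually modeled as a sum of latent processes whose levels and correlation times differ by many orders of magnitude. The Generalized Method of Wavelet Moments (GMWM) [2] estimates these parameters from the Wavelet Variance (WV), of which the Allan Variance (AV) is the Haar case. Guerrier et al. [1] studied the wider class of Generalized Method of Wavelet Functional Moments (GMWFM) estimators, which match a function $\mathbf f$ of the WV. Their Theorem 2 gives asymptotic normality for a fixed number of scales, at a fixed interior point of a compact parameter set, assuming identifiability and a central limit theorem for the WV. Their Corollary 1 gives the weighting that is optimal within the class. These results leave open how much accuracy is lost by reducing the signal to its WV. They also leave open whether the normal approximation is reliable when a component is weak, when a correlation time is long, or when two correlation times are close.

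Later work extended the limit theory to robust WV estimators [3]. Efficiency results for related models rest on the likelihood. They cover long-memory processes [4], mixtures of fractional noises at a fixed parameter [5], and one fractional Brownian motion in noise, for which a wavelet estimator is followed by a likelihood step [6]. Finite-sample normal approximations that are uniform in the parameter are known for the score of linear mixed models [7]. It is also a classical principle that moment estimators become efficient when their moments span the score [8]. We are not aware of a uniform finite-sample result on normality and efficiency for an estimator of composite sensor models.

This paper provides such a result. Theorem 2 states that a GMWM estimator, standardized by the exact Fisher information, is within $C\rho\log^4T$ of the standard normal law over all convex sets. The number $\rho$ is read off the Fisher information, and $C$ depends only on which components the model contains. Without Gauss–Markov terms, $\rho$ is the largest relative standard error given by the Cramér–Rao bound. Compactness is not needed, and identifiability and normality are proved instead of assumed. In exchange, we treat a concrete Gaussian family, whereas [1] treats abstract models, and we use several filters per scale.

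Sec. II collects the notation. Sec. III defines the estimator and proves its properties. Sec. IV shows that the dyadic AV cannot deliver the same conclusion, and Sec. V concludes.

## II. Notational Convention

*Conventions*

| Symbol | Meaning |
|---|---|
| $\lvert\mathbf v\rvert$, $\lVert\mathbf v\rVert_{\mathbf M}$ | Euclidean norm and $(\mathbf v^\top\mathbf M\mathbf v)^{1/2}$ |
| $\lVert\cdot\rVert_S$, $\lVert\cdot\rVert_F$ | spectral and Frobenius (Hilbert–Schmidt) norms |
| $\preceq$, $\mathrm{Id}$ | positive semi-definite order and identity matrix |
| $\langle f,g\rangle$ | $(2\pi)^{-1}\int_{-\pi}^{\pi}fg\,d\lambda$ |
| $\lVert f\rVert$, $\lVert f\rVert_\infty$ | the associated norm and the essential supremum |
| $C,c$, $O(\cdot)$, $\asymp$ | involve positive constants depending only on $\mathcal A$ and $q$ in Assumption A |

*Important Notations*

| Symbol | Meaning |
|---|---|
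| $T$, $\ell$ | number of increments, with $T\ge10^4$, and $\ell:=\log T$ |
| $u$ | $4\sin^2(\lambda/2)$; functions of $u$ are also viewed as functions of $\lambda$ |
| $\mathcal O_j$ | the octave $\{\lambda:4^{-j}<u\le4^{1-j}\}$, $j\ge0$, of measure $\asymp2^{-j}$ |
| $\boldsymbol\Sigma[f]$ | the $T\times T$ matrix with entries $\langle f,\cos((t-t')\lambda)\rangle$ |
| $P_i$ | the Chebyshev polynomial, $P_i(\cos\lambda)=\cos i\lambda$ |

Products and ratios of parameter vectors are taken componentwise.

## III. Efficient Generalized Method of Wavelet Moments

We observe $X_0,\dots,X_T$. To remove the unknown constant bias we work with the increments $Y_t:=X_t-X_{t-1}$, and all likelihood quantities refer to $\mathbf Y=(Y_1,\dots,Y_T)^\top$.

**Assumption A** (Composite Model): *For a known finite set $\mathcal A\subset[0,2]$ and a known $q\ge0$, the vector $\mathbf Y$ is Gaussian with mean $\omega\mathbf 1$ and covariance $\boldsymbol\Sigma[s_{\boldsymbol\theta}]$, where*
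$$
s_{\boldsymbol\theta}(u)=\sum_{\alpha\in\mathcal A}\beta_\alpha u^\alpha+\sum_{i=1}^q\eta_i\frac{u}{u+b_i}.
$$
*Here $\omega\in\mathbb R$, and $\boldsymbol\theta=(\boldsymbol\beta,\boldsymbol\eta,\mathbf b)$ ranges over $\boldsymbol\Theta:=\{\boldsymbol\theta\in(0,\infty)^p:b_1<\dots<b_q\}$.*

**Assumption B** (White Noise): *If $q\ge1$ and $2\in\mathcal A$, then $1\in\mathcal A$.*

The exponents $\alpha=2,1,\frac12,0$ give quantization noise, white noise, flicker noise (bias instability) and a random walk. Together with the drift $\omega$, they form the discrete-time version of the model in [1, Lemma 1]. A Gauss–Markov process with autoregressive coefficient $\phi_i\in(0,1)$ has $b_i=(1-\phi_i)^2/\phi_i$. Both assumptions are in force throughout this section.

We now define the wavelets. Given an integer $m\ge1$ and a scale $j\ge0$, put
$$
w_j:=4^ju,\qquad z_j:=\frac1{1+w_j},\qquad L_j:=m2^j,\qquad \varepsilon_j:=\frac1{P_{L_j}(1+4^{-j}/2)}\le2e^{-0.9m},
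$$
$$
\tilde z_j:=z_j\,\frac{1-\varepsilon_jP_{L_j}(1-u/2)}{1+\varepsilon_j},\qquad
\tilde x_j:=2(1-u/4)\tilde z_j-1,\qquad \Psi_j:=(w_j\tilde z_j^2)^2 .
$$
The pole of $z_j$ cancels, so $\tilde z_j$ is a polynomial in $u$ of degree $L_j-1$. Since $P_{L_j}(1-u/2)=\cos L_j\lambda$, on $[0,4]$ we have
$$
\max(0,1-2\varepsilon_j)\le\tilde z_j/z_j\le1,\qquad |\tilde x_j|\le1. \tag{1}
$$
The filters at scale $j$ have transfer functions
$$
H^\pm_{ji}:=\Psi_j\{1\pm P_i(\tilde x_j)\},\qquad i=0,\dots,m .
$$
They are symmetric, annihilate constants, and involve lags of at most $d_j:=m(m+4)2^j$. For each filter $H$ at a scale $j\le J$, the empirical WV is the mean of the squared filtered increments over the $T_j:=T-2d_j$ times $d_j<t\le T-d_j$. Its expectation is $\langle H^2,s_{\boldsymbol\theta}\rangle$. Unless stated otherwise, we take
$$
m=\lceil4\log T\rceil,\qquad J=\max\{j:4d_j\le T\}. \tag{2}
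$$
Then $m$ and $J+1$ are $O(\ell)$, $e^{-m/4}\le1/T$ and $T2^{-J}\le C\ell^2$.

Let $\hat{\boldsymbol\nu}$ collect a maximal linearly independent subfamily of these $O(\ell^2)$ quadratic forms. Denote by $\boldsymbol\nu(\boldsymbol\theta)$ its mean and by $\mathbf V(\boldsymbol\theta)$ its exact covariance, which is positive definite. The estimator is
$$
\hat{\boldsymbol\theta}:=\operatorname*{argmin}_{\boldsymbol\theta\in\boldsymbol\Theta}\mathcal Q(\boldsymbol\theta),\qquad
\mathcal Q(\boldsymbol\theta):=\|\hat{\boldsymbol\nu}-\boldsymbol\nu(\boldsymbol\theta)\|^2_{\mathbf V(\boldsymbol\theta)^{-1}},\qquad
\hat\omega:=\frac{\mathbf 1^\top\boldsymbol\Sigma[s_{\hat{\boldsymbol\theta}}]^{-1}\mathbf Y}{\mathbf 1^\top\boldsymbol\Sigma[s_{\hat{\boldsymbol\theta}}]^{-1}\mathbf 1}.
$$
Any measurable choice of global minimizer is allowed, and a fixed value is used if none exists. Thus $\hat{\boldsymbol\theta}$ is the GMWM with the optimal weighting of [1], continuously updated as in [9].

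Let $\mathcal S$ consist of the functions $s_{\boldsymbol\theta}$ and $s_{\boldsymbol\theta}+s_{\boldsymbol\theta^*}$. Each $s\in\mathcal S$ satisfies
$$
s\text{ is nondecreasing},\qquad s/u^2\text{ is nonincreasing},\qquad |us'|+|u^2s''|\le Cs, \tag{3}
$$
$$
|s(\zeta)|\ge s(|\zeta|)/\sqrt2\quad\text{for }|\arg\zeta|\le\pi/4. \tag{4}
$$
Property (3) holds term by term, and it shows that $s$ varies by a factor of at most 16 on an octave. For (4), each term has argument between $0$ and $2\arg\zeta$, and its modulus is at least its value at $|\zeta|$.

Next, let $\mathcal F$ be the set of functions
$$
f(u)=\frac{\sum_e c_eu^e}{\prod_{i=1}^{2q}(u+a_i)},\qquad c_e\in\mathbb R,\quad a_i>0,
$$
where $e$ ranges over $\{\alpha+k:\alpha\in\mathcal A\cup\{1\},\ k=0,\dots,2q\}$. This set contains all differences $s_{\boldsymbol\theta^*}-s_{\boldsymbol\theta}$ and all directional derivatives of $s_{\boldsymbol\theta}$ in $\boldsymbol\theta$. We write $f=f^{\rm int}+f^{\rm frac}$ for the split into integer and non-integer exponents $e$. The first lemma controls cancellations between components.

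**Lemma 1:** *Let $\mathcal D_j:=\{\zeta:|\arg\zeta|\le\pi/4,\ 4^{-j}\le|\zeta|\le4^{2-j}\}$. For all $f\in\mathcal F$ and $j\ge0$,*
$$
\sup_{\mathcal D_j}\big(|f^{\rm int}|+|f^{\rm frac}|\big)^2\le C2^j\int_{\mathcal O_j}f^2d\lambda .
$$
*Consequently, for $s\in\mathcal S$ and any union $\Lambda$ of octaves,*
$$
\|1_\Lambda f^{\rm int}/s\|+\|1_\Lambda f^{\rm frac}/s\|\le C\|1_\Lambda f/s\|. \tag{5}
$$

*Proof:* On $\mathcal D_j$ we have $|\zeta+a|\asymp4^{-j}+a$ uniformly in $a>0$, so it suffices to treat the numerator. Each of its two parts is bounded on $\mathcal D_j$ by $C\sum_e|c_e|4^{-je}$. The functions $w^e$ are linearly independent on $[1,4]$. Equivalence of norms in finite dimension therefore gives
$$
\Big(\sum_e|c_e|4^{-je}\Big)^2\le C\int_1^4\Big(\sum_ec_e4^{-je}w^e\Big)^2dw .
$$
The first claim follows because $|dw_j/d\lambda|\le C2^j$ on $\mathcal O_j$. Integrating it over $\mathcal O_j$, using (3) and summing over octaves gives (5). ∎

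The second lemma shows that the bank reproduces the weight function $f/s^2$ that appears in the Gaussian score. Approximation with geometrically spaced poles goes back to Newman [10]. Here we also need finite filters and control of the effects at the ends of the record.

**Lemma 2:** *Let $m\ge1$ and $J\ge0$ be arbitrary with $4d_J\le T$. Let $s\in\mathcal S$ and $f\in\mathcal F$, with $g:=f/s$ bounded. There are a linear combination $U$ of the empirical WV and a linear combination $G$ of the squared transfer functions such that $\mathbb E_{\boldsymbol\theta}U=T\langle G,s_{\boldsymbol\theta}\rangle$ for all $\boldsymbol\theta$, and*
$$
\|Gs-g\|^2\le C\big(e^{-m/4}\|g\|^2+2^{-J}\|g\|_\infty^2\big), \tag{6}
$$
$$
\operatorname{var}_s(U)\le2T\|Gs\|^2+Cm^2(J+1)^2\|g\|^2_\infty . \tag{7}
$$
*Here $\operatorname{var}_s$ refers to Gaussian increments with covariance $\boldsymbol\Sigma[s]$.*

*Proof:* Put $F:=f/s^2$, $s_j:=s(4^{-j})$ and $\mu_j^2:=2^j\int_{\mathcal O_j}g^2d\lambda$. Then
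$$
\mu_j\le C\|g\|_\infty,\qquad \sum_j2^{-j}\mu_j^2=2\pi\|g\|^2 .
$$
By Lemma 1, (3) and (4), we have $|F|\le C\mu_j/s_j$ on $\mathcal D_j$.

*Step 1: decomposition by scale.* Split the positively oriented boundary of the sector $\{|\arg\zeta|\le\pi/4,\ |\zeta|\le16\}$ into pieces $\Gamma_j\subset\mathcal D_j$. The piece $\Gamma_0$ is the part with $|\zeta|>1$, and $\Gamma_j$ for $j\ge1$ is the part with $4^{-j}<|\zeta|\le4^{1-j}$. As $F$ grows at most like $|\zeta|^{-2}$ at the origin, Cauchy's formula gives, for $0<u\le4$,
$$
F=\sum_{j\ge0}F_j,\qquad F_j(u):=\frac1{2\pi\mathrm i}\int_{\Gamma_j}F(\zeta)\Big\{\frac{4u\zeta}{(u+\zeta)^2}\Big\}^4\frac{d\zeta}{\zeta-u}.
$$
Each $F_j$ is real by symmetry. With $\xi=4^j\zeta$, $w=w_j$ and $z=z_j$,
$$
F_j=(wz^2)^4\,\frac1{2\pi\mathrm i}\int_{4^j\Gamma_j}\frac{4^4\xi^4z\,F(4^{-j}\xi)}{\{1-(1-\xi)z\}^8\{(1+\xi)z-1\}}\,d\xi. \tag{8}
$$

For $u\in[0,4]$ and $\xi\in4^j\Gamma_j$ we have
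$$
1\le|\xi|\le16,\qquad \min(w,|\xi|)\le4,\qquad |w\pm\xi|\ge\max(w,|\xi|)/\sqrt2 .
$$
In particular $|1\pm\xi|\ge1/\sqrt2$. The distance from $z$ to the poles $1/(1\pm\xi)$ is at least
$$
\frac{\max(w,|\xi|)}{\sqrt2\,(1+w)(1+|\xi|)}\ge\frac1{10\sqrt2}.
$$

The variable $x_j:=2(1-u/4)z-1$ is an affine function of $z$ with slope at least 2, and it covers $[-1,1]$ as $u$ covers $[0,4]$. In this variable the poles are thus at distance more than $0.14$ from $[-1,1]$. The ellipse with foci $\pm1$ and sum of semi-axes $e^{1/8}$ lies within $\sinh(1/8)<0.13$ of $[-1,1]$. Inside it, the integral in (8) is analytic and bounded by $C\mu_j/s_j$. Bernstein's bound on Chebyshev coefficients [11, Thm. 8.1] gives
$$
F_j=(w_jz_j^2)^4\sum_{i\ge0}c_{ji}P_i(x_j),\qquad |c_{ji}|\le Ce^{-i/8}\mu_j/s_j .
$$

*Step 2: approximation.* Write $\hat\nu^\pm_{ji}$ for the empirical WV of $H^\pm_{ji}$, and define
$$
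\varphi_j:=\sum_{i\le m}c_{ji}P_i(\tilde x_j),\qquad G:=\sum_{j\le J}\Psi_j^2\varphi_j,\qquad U:=\frac T4\sum_{j\le J}\sum_{i\le m}c_{ji}(\hat\nu^+_{ji}-\hat\nu^-_{ji}).
$$
Then $\mathbb E_{\boldsymbol\theta}U=T\langle G,s_{\boldsymbol\theta}\rangle$. By (3),
$$
(w_jz_j^2)^4s/s_j\le k_j:=\min(w_j^4,w_j^{-2}).
$$
Using (1) and $|P_i'|\le i^2$ on $[-1,1]$, we obtain
$$
|Gs-g|\le Ce^{-m/8}\sum_{j\le J}\mu_jk_j+C\sum_{j>J}\mu_jk_j .
$$
Since $\sum_jk_j\le C$ and $\int k_j\,d\lambda\le C2^{-j}$, the Cauchy–Schwarz inequality yields (6).

*Step 3: variance.* We use commutator estimates of the kind familiar from Szegő-type limit theorems [12]. Let $B_j$ and $\tilde B_j$ be the self-adjoint convolution operators on square-summable sequences with symbols $\Psi_j(s/s_j)^{1/2}$ and $\Psi_j\varphi_j(ss_j)^{1/2}$. Then $M:=\sum_{j\le J}B_j\tilde B_j$ has symbol $Gs$.

The first symbol is bounded by $\min(w_j^2,w_j^{-1})$, and its $\lambda$-derivative is bounded by $C2^j\min(1,w_j^{-1})$. This follows from (3) and the inequalities
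$$
|d\log u/d\lambda|\le2^{j+1}w_j^{-1/2},\qquad \varepsilon_jL_j\le C2^j .
$$
The second symbol obeys the same bounds multiplied by $C\mu_j$, because $|d\tilde x_j/d\lambda|\le C2^j$ and $\sum_i(1+i^2)|c_{ji}|\le C\mu_j/s_j$.

If $B$ has symbol $b$ with Fourier coefficients $\hat b_k$, and $\Pi'$ is the projection on an interval of times, then
$$
\|[B,\Pi']\|_F^2\le2\sum_k|k||\hat b_k|^2\le2\|b\|\,\|db/d\lambda\|.
$$
Hence, for every such $\Pi'$,
$$
\|B_j\|_S+\|[B_j,\Pi']\|_F\le C,\qquad \|\tilde B_j\|_S+\|[\tilde B_j,\Pi']\|_F\le C\mu_j .
$$
By the product rule for commutators, $\|M\|_S+\|[M,\Pi']\|_F\le C\bar\mu$, where $\bar\mu:=\sum_{j\le J}\mu_j$.

Let $\Pi$ and $\Pi_j$ project on $\{1,\dots,T\}$ and $\{d_j+1,\dots,T-d_j\}$. Represent the centered increments as standard Gaussian white noise filtered by $\sqrt s$. By polarization, $U$ is the quadratic form in this noise given by the operator
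$$
\sum_{j\le J}\frac T{T_j}B_j\Pi_j\tilde B_j=\Pi M+\sum_{j\le J}(E_j+\tilde E_j),
$$
where
$$
E_j:=\Big(\frac T{T_j}\Pi_j-\Pi\Big)B_j\tilde B_j,\qquad \tilde E_j:=\frac T{T_j}[B_j,\Pi_j]\tilde B_j .
$$
The variance of $U$ is at most twice the squared Frobenius norm of this operator. Since $T_j\ge T/2$,
$$
\|\Pi M\|_F^2=T\|Gs\|^2,\qquad \|E_j\|_F^2\le C\Big(\frac{T^2}{T_j}-T\Big)2^{-j}\mu_j^2\le Cm^2\mu_j^2,\qquad \|\tilde E_j\|_F\le C\mu_j .
$$

It remains to bound the cross terms with $\Pi M$. First, $\operatorname{tr}(M\Pi E_j)=0$, because $B_j\tilde B_jM$ has constant diagonal while $(T/T_j)\Pi_j-\Pi$ is diagonal with zero trace. Second, $[B_j,\Pi_j]$ is block off-diagonal with respect to $\Pi_j$, so it pairs only with the off-diagonal blocks of $\tilde B_jM\Pi$. Therefore
$$
|\operatorname{tr}(M\Pi\tilde E_j)|\le2\|[\tilde B_jM,\Pi_j]\Pi\|_F\,\|[B_j,\Pi_j]\|_F\le C\mu_j\bar\mu .
$$
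Thus $\operatorname{var}_s(U)\le2T\|Gs\|^2+Cm^2\bar\mu^2$, which gives (7). ∎

The third lemma compares the exact Fisher information with its spectral form. Its proof uses the classical technique of estimating Christoffel functions with peaked polynomials (see [13]).

**Lemma 3:** *Let $s\in\mathcal S$ and $\boldsymbol\Sigma:=\boldsymbol\Sigma[s]$, and let $g$ be a bounded real function of $u$. Then*
$$
\|\boldsymbol\Sigma^{-1/2}\boldsymbol\Sigma[gs]\boldsymbol\Sigma^{-1/2}\|_F^2\le\min\big\{T\|g\|^2+C\ell\|g\|_\infty^2,\ CT\|g\|^2\big\}.
$$

*Proof:* Let $e_1,\dots,e_T$ be a basis of the polynomials in $e^{\mathrm i\lambda}$ of degree less than $T$, orthonormal for the weight $s$. Put $\mathcal K:=\sum_a|e_a|^2$. The left side equals $\sum_{a,b}|\langle ge_a\bar e_b,s\rangle|^2$, which is at most $\langle g^2,\mathcal Ks\rangle$ by Bessel's inequality. It therefore suffices to show that
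$$
\mathcal Ks\le2T\quad\text{for }|\lambda|\le1/T,\qquad \mathcal Ks\le T+C/|\lambda|\quad\text{for }\lambda\ne0. \tag{9}
$$
Fix $\lambda_0\in(0,\pi]$, and let $u_0,s_0$ be the values of $u,s$ there. Recall that $\mathcal K(\lambda_0)$ is the supremum of $|P(\lambda_0)|^2/\langle|P|^2,s\rangle$ over polynomials $P$ of degree less than $T$, and that $|P|^2\le T\|P\|^2$.

If $\lambda_0\le1/T$, the set $\{|\lambda|\le\lambda_0\}$ carries at most a fraction $1/\pi$ of $\|P\|^2$. By monotonicity of $s$,
$$
\langle|P|^2,s\rangle\ge s_0\|P\|^2/2\ge s_0|P(\lambda_0)|^2/(2T),
$$
which is the first bound in (9).

For the second bound, put $n:=\lceil2\pi/\lambda_0\rceil$, $t:=\lambda-\lambda_0\in[-\pi,\pi]$ and $\chi:=su_0^2/(s_0u^2)$. By (3),
$$
\chi\ge\min(1,u_0^2/u^2)\ge(1+n|t|)^{-4}.
$$
Moreover, for $|t|\le\lambda_0/2$ we have $\chi\asymp1$, and the first two $\lambda$-derivatives of $\chi$ are $O(n)$ and $O(n^2)$. Let
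$$
\chi_1:=\Big\{1+\frac{\chi'(\lambda_0)}{2n}\sin nt\Big\}^2 .
$$
The ratio $\chi_1/\chi$ has value 1 and derivative 0 at $t=0$. Taylor's formula for $|t|\le\lambda_0/2$, and the lower bound on $\chi$ elsewhere, give $\chi_1/\chi\le(1+Cn^2t^2)^2$.

The normalized Fejér kernel $\chi_2:=\{\sin(nt/2)/(n\sin(t/2))\}^2$ is at most $1-cn^2t^2$ for $|t|\le2\pi/n$, and at most $\pi^2/(nt)^2$ elsewhere. Hence $\chi_2\le(1+cn^2t^2)^{-1}$, and $\chi_1\chi_2^k\le\chi$ for some integer $k\le C$.

By the Fejér–Riesz theorem, $(u/u_0)^2\chi_1\chi_2^k=|\tilde P|^2$ for a polynomial $\tilde P$ of degree at most $Cn$. It satisfies $|\tilde P(\lambda_0)|=1$ and $|\tilde P|^2\le s/s_0$. Thus
$$
|P(\lambda_0)|^2\le(T+Cn)\|P\tilde P\|^2\le(T+Cn)\langle|P|^2,s\rangle/s_0,
$$
which completes (9). ∎

From now on $(\boldsymbol\theta_0,\omega_0)$ is the true parameter, and we write $s:=s_{\boldsymbol\theta_0}$, $\boldsymbol\Sigma:=\boldsymbol\Sigma[s]$ and $\mathbf V:=\mathbf V(\boldsymbol\theta_0)$. Since the parameters have very different magnitudes, we use the relative coordinates $\boldsymbol\theta(\mathbf h):=\boldsymbol\theta_0(\mathbf 1+\mathbf h)$. At $\mathbf h=\mathbf 0$, let $\mathbf S$ be the score for $\mathbf h$, let $\mathbf I=\mathbf I(\boldsymbol\theta_0):=\operatorname{cov}(\mathbf S)$ be the Fisher information, and let $\mathbf A$ be the Jacobian of $\boldsymbol\nu$. Write $\dot s_{\mathbf v}$ for the derivative of $s_{\boldsymbol\theta(\mathbf h)}$ at $\mathbf h=\mathbf 0$ in direction $\mathbf v$, and put $g_{\mathbf v}:=\dot s_{\mathbf v}/s$. Then
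$$
\|g_{\mathbf v}\|_\infty\le2|\mathbf v|,\qquad \|\mathbf v\|_{\mathbf I}^2=\tfrac12\|\boldsymbol\Sigma^{-1/2}\boldsymbol\Sigma[\dot s_{\mathbf v}]\boldsymbol\Sigma^{-1/2}\|_F^2\le2T|\mathbf v|^2 .
$$
The optimal covariance in [1, Cor. 1] has the form $(\mathbf A^\top\mathbf V^{-1}\mathbf A)^{-1}$. The next result compares it with the Cramér–Rao bound $\mathbf I^{-1}$.

**Theorem 1:** *Under Assumption A and the choice (2), for all $\boldsymbol\theta_0\in\boldsymbol\Theta$ and $\mathbf v\in\mathbb R^p$,*
$$
0\preceq\mathbf I-\mathbf A^\top\mathbf V^{-1}\mathbf A\preceq C\ell^4\,\mathrm{Id},\qquad
\Big|\|\mathbf v\|_{\mathbf I}^2-\tfrac T2\|g_{\mathbf v}\|^2\Big|\le C\ell^4|\mathbf v|^2 .
$$

*Proof:* Since $\operatorname{cov}(\hat{\boldsymbol\nu},\mathbf S)=\mathbf A$,
$$
\mathbf v^\top(\mathbf I-\mathbf A^\top\mathbf V^{-1}\mathbf A)\mathbf v=\min_{\mathbf c}\operatorname{var}(\mathbf v^\top\mathbf S-\mathbf c^\top\hat{\boldsymbol\nu}).
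$$
Take $U$ from Lemma 2 with $f=\dot s_{\mathbf v}$, so that $\operatorname{cov}(U,\mathbf v^\top\mathbf S)=T\langle Gs,g_{\mathbf v}\rangle$. By (7), and then by (6) and (2),
$$
\begin{aligned}
0\le\operatorname{var}(\mathbf v^\top\mathbf S-U/2)&\le\|\mathbf v\|_{\mathbf I}^2-\tfrac T2\|g_{\mathbf v}\|^2+\tfrac T2\|Gs-g_{\mathbf v}\|^2+C\ell^4|\mathbf v|^2\\
&\le\|\mathbf v\|_{\mathbf I}^2-\tfrac T2\|g_{\mathbf v}\|^2+C\ell^4|\mathbf v|^2 .
\end{aligned}
$$
Lemma 3 gives $\|\mathbf v\|_{\mathbf I}^2-\frac T2\|g_{\mathbf v}\|^2\le C\ell|\mathbf v|^2$. Both claims follow. ∎

To describe the estimator itself, define
$$
r:=\|\mathbf I^{-1}\|_S^{1/2},\qquad r_i^2:=(\mathbf I^{-1})_{\eta_i\eta_i}+(\mathbf I^{-1})_{b_ib_i},\qquad \rho:=r+\sum_{i=1}^qr_i^2\,(\mathbf I_{b_ib_i})^{1/2}.
$$
The number $r$ is the largest relative standard error given by the Cramér–Rao bound. The remaining terms of $\rho$ account for the nonlinearity of the Gauss–Markov components.

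The information for the drift is $\iota:=\mathbf 1^\top\boldsymbol\Sigma^{-1}\mathbf 1$, and its score is uncorrelated with $\mathbf S$. The standardized error and the standardized score are
$$
\hat{\boldsymbol\Delta}:=\begin{pmatrix}\mathbf I^{1/2}(\hat{\boldsymbol\theta}/\boldsymbol\theta_0-\mathbf 1)\\ \iota^{1/2}(\hat\omega-\omega_0)\end{pmatrix},\qquad
\boldsymbol\Delta:=\begin{pmatrix}\mathbf I^{-1/2}\mathbf S\\ \iota^{-1/2}\mathbf 1^\top\boldsymbol\Sigma^{-1}(\mathbf Y-\omega_0\mathbf 1)\end{pmatrix}.
$$
We can now state the main result.

**Theorem 2:** *Under Assumptions A and B and the choice (2), there are $c,C>0$, depending only on $\mathcal A$ and $q$, such that the following holds for every $T\ge10^4$, every $\omega_0\in\mathbb R$ and every $\boldsymbol\theta_0\in\boldsymbol\Theta$ at which $\mathbf I$ is invertible.*

*(i) If $\rho\log^2T\le c$, then with probability at least $1-C/T$ the criterion $\mathcal Q$ has a global minimizer, and every such minimizer satisfies*
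$$
|\hat{\boldsymbol\Delta}-\boldsymbol\Delta|\le C\rho\log^4T .
$$

*(ii) Without any condition on $\rho$, and with $\gamma_{p+1}$ the standard normal law on $\mathbb R^{p+1}$,*
$$
\sup_{\mathcal C\text{ convex, Borel}}\big|\mathbb P(\hat{\boldsymbol\Delta}\in\mathcal C)-\gamma_{p+1}(\mathcal C)\big|\le C\rho\log^4T .
$$

*Proof:* Part (ii) is trivial when $\rho\ell^2>c$, so we assume throughout that $\rho\ell^2$ is small. Steps 1 to 3 locate the global minimizer, Steps 4 and 5 expand the estimator, and Step 6 gives the normal approximation.

Put
$$
\mathbf Z:=\mathbf V^{-1/2}\{\hat{\boldsymbol\nu}-\boldsymbol\nu(\boldsymbol\theta_0)\},\qquad \mathbf D:=\mathbf V^{-1/2}\mathbf A\mathbf I^{-1/2}.
$$
By Theorem 1,
$$
0\preceq\operatorname{cov}(\mathbf I^{-1/2}\mathbf S-\mathbf D^\top\mathbf Z)=\mathrm{Id}-\mathbf D^\top\mathbf D\preceq Cr^2\ell^4\,\mathrm{Id}. \tag{10}
$$
A centered Gaussian quadratic form exceeds $C\ell$ times its standard deviation in absolute value with probability at most $T^{-2}$. As $\mathbf Z$ has $O(\ell^2)$ coordinates, with probability at least $1-C/T$ we have
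$$
|\mathbf Z|\le C\ell^2,\qquad |\mathbf I^{-1/2}\mathbf S-\mathbf D^\top\mathbf Z|\le Cr\ell^3. \tag{11}
$$
Steps 1 to 4 are deterministic and take place on this event. Let
$$
\mathcal L:=\{\boldsymbol\theta^*\in\boldsymbol\Theta:\mathcal Q(\boldsymbol\theta^*)\le\mathcal Q(\boldsymbol\theta_0)\},
$$
so that $\mathcal Q\le C\ell^4$ on $\mathcal L$. We will use the fact that the variance $2\operatorname{tr}\{(\mathbf M\boldsymbol\Sigma)^2\}$ of a quadratic form is monotone in $\boldsymbol\Sigma$ and homogeneous of degree two.

*Step 1: the fitted spectrum is close to the true one.* Let $\boldsymbol\theta^*\in\mathcal L$, and put $s^*:=s_{\boldsymbol\theta^*}$, $f:=s^*-s$ and $\bar s:=s+s^*$. Apply Lemma 2 to $\bar s$ and $f$, noting that $|f/\bar s|\le1$. With $a:=\sqrt T\|f/\bar s\|$, the bounds (6) and (7) give
$$
\mathbb E_{\boldsymbol\theta^*}U-\mathbb E_{\boldsymbol\theta_0}U=T\langle G\bar s,f/\bar s\rangle\ge a^2-C\ell a,\qquad \operatorname{var}_{\bar s}(U)^{1/2}\le C(a+\ell^2).
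$$
For $\boldsymbol\theta\in\{\boldsymbol\theta_0,\boldsymbol\theta^*\}$, the Cauchy–Schwarz inequality and monotonicity give
$$
|U-\mathbb E_{\boldsymbol\theta}U|\le\{\mathcal Q(\boldsymbol\theta)\operatorname{var}_{s_{\boldsymbol\theta}}(U)\}^{1/2}\le C\ell^2(a+\ell^2).
$$
Hence $a^2\le C\ell^2(a+\ell^2)$, that is, $a\le C\ell^2$.

Suppose that $s^*/s\ge32$ somewhere on $\mathcal O_j$. By (3), $s^*/s\ge2$ on all of $\mathcal O_j$, so $f/\bar s\ge1/3$ there. This forces $T2^{-j}\le C_0\ell^4$ for a constant $C_0$. Let $\Lambda$ be the union of the octaves with $T2^{-j}>C_0\ell^4$. Then $\bar s\le33s$ on $\Lambda$, and the complement of $\Lambda$ has measure $O(\ell^4/T)$. Define
$$
\mathcal N(\cdot):=\sqrt{T/2}\,\|\cdot/s\|,\qquad \mathcal N_\Lambda(\cdot):=\mathcal N(1_\Lambda\,\cdot).
$$
We have shown that
$$
\mathcal N_\Lambda(s_{\boldsymbol\theta^*}-s)\le C\ell^2\quad\text{for all }\boldsymbol\theta^*\in\mathcal L. \tag{12}
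$$
By Theorem 1 and the bound $\|g_{\mathbf v}\|_\infty\le2|\mathbf v|\le2r\|\mathbf v\|_{\mathbf I}$, both $\mathcal N(\dot s_{\mathbf v})^2$ and $\mathcal N_\Lambda(\dot s_{\mathbf v})^2$ equal $\{1+O(r^2\ell^4)\}\|\mathbf v\|_{\mathbf I}^2$. Thus
$$
\tfrac12\|\mathbf v\|_{\mathbf I}\le\mathcal N_\Lambda(\dot s_{\mathbf v})\le\mathcal N(\dot s_{\mathbf v})\le2\|\mathbf v\|_{\mathbf I}. \tag{13}
$$

*Step 2: a global linearization.* We turn differences of spectra into derivatives by multiplying by a ratio of denominators, a device used in rational transfer function fitting [14].

Take any $\boldsymbol\theta^*\in\boldsymbol\Theta$ and let $f:=s_{\boldsymbol\theta^*}-s$. Put $R:=\prod_i(u+b_i)$ and $R^*:=\prod_i(u+b_i^*)$, where unstarred parameters are the true ones. Since the $b_i$ are distinct, there are real $y_i$ with
$$
R^*/R=1+\sum_iy_i\frac{b_i}{u+b_i}.
$$
The non-integer part $f^{\rm frac}=\sum_{\alpha\notin\mathbb Z}(\beta^*_\alpha-\beta_\alpha)u^\alpha$ equals $\dot s_{\mathbf v_1}$ for a unique $\mathbf v_1$.

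The function $f^{\rm int}R^*/R$ is rational. Its only finite poles are at the points $-b_i$ and have order at most two. It is therefore a polynomial plus a combination of the functions $u/(u+b_i)$ and $u/(u+b_i)^2$. The degree of the polynomial is at most the largest integer in $\mathcal A\cup\{0\}$, and its constant term vanishes unless $0\in\mathcal A$. By Assumption B, or trivially when $q=0$, it contains only powers in $\mathcal A$. Hence
$$
f^{\rm int}R^*/R=\dot s_{\mathbf v_0}
$$
for a unique $\mathbf v_0$. Set $\mathbf v(\boldsymbol\theta^*):=\mathbf v_0+\mathbf v_1$.

The double pole at $-b_i$ comes only from the product $-\eta_i\frac u{u+b_i}\cdot y_i\frac{b_i}{u+b_i}$, which equals $y_ib_i\,\partial s/\partial b_i$. So $y_i$ is the $b_i$-coordinate of both $\mathbf v_0$ and $\mathbf v(\boldsymbol\theta^*)$. Consequently
$$
\|R^*/R-1\|_\infty\le Cr\min\{\|\mathbf v_0\|_{\mathbf I},\|\mathbf v(\boldsymbol\theta^*)\|_{\mathbf I}\}. \tag{14}
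$$
The map $\mathbf v(\cdot)$ is continuous. It is also injective, since its value determines $\mathbf v_0$, $\mathbf v_1$ and $R^*$, hence $f$, and hence $\boldsymbol\theta^*$.

Now let $\boldsymbol\theta^*\in\mathcal L$. By (5) and (12)–(14),
$$
\|\mathbf v_1\|_{\mathbf I}\le C\ell^2,\qquad \|\mathbf v_0\|_{\mathbf I}\le C\ell^2(1+r\|\mathbf v_0\|_{\mathbf I}).
$$
As $r\ell^2$ is small, there is a constant $C_1$ such that
$$
\mathbf v(\mathcal L)\subset\mathcal B:=\{\mathbf v:\|\mathbf v\|_{\mathbf I}\le C_1\ell^2\}. \tag{15}
$$

*Step 3: the fitted parameter is close to the true one.* The power-law terms are linear in $\mathbf h$. For $|\mathbf h|\le1/2$, all second derivatives in $\mathbf h$ of the $i$th Gauss–Markov term are bounded by
$$
C\eta_ib_iu/(u+b_i)^2=C|b_i\,\partial s/\partial b_i|.
$$
The two coordinates of a vector $\mathbf e$ that belong to this term have norm at most $r_i\|\mathbf e\|_{\mathbf I}$. With (13), and writing $\partial_{\mathbf e}$ for the derivative in $\mathbf h$ in direction $\mathbf e$, we obtain
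$$
\mathcal N(\partial_{\mathbf e}s_{\boldsymbol\theta(\mathbf h)}-\dot s_{\mathbf e})\le C\rho\|\mathbf h\|_{\mathbf I}\|\mathbf e\|_{\mathbf I},\qquad
\mathcal N(s_{\boldsymbol\theta(\mathbf h)}-s-\dot s_{\mathbf h})\le C\rho\|\mathbf h\|_{\mathbf I}^2 . \tag{16}
$$

Let $\mathcal E:=\{\boldsymbol\theta(\mathbf h):\|\mathbf h\|_{\mathbf I}\le C_2\ell^2\}$. The constant $C_2$ is chosen below, and $c$ is then taken small in terms of $C_2$. On $\mathcal E$ we have $|\mathbf h|\le1/2$, and $\mathbf e\mapsto\partial_{\mathbf e}s_{\boldsymbol\theta(\mathbf h)}$ is injective by (13) and (16). Injectivity would fail at a point where two $b$-coordinates coincide. Since $\mathcal E$ is connected, it follows that $\mathcal E\subset\boldsymbol\Theta$.

Suppose that a boundary point $\boldsymbol\theta^*$ of $\mathcal E$ has $\mathbf v(\boldsymbol\theta^*)\in\mathcal B$. Then $R^*/R\ge1/2$ by (14). Applying (5) to $\dot s_{\mathbf v(\boldsymbol\theta^*)}$ and using (13),
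$$
\mathcal N(s_{\boldsymbol\theta^*}-s)\le2\mathcal N(\dot s_{\mathbf v_0})+\mathcal N(\dot s_{\mathbf v_1})\le CC_1\ell^2,
$$
with $C$ independent of $C_2$. However, (13) and (16) give $\mathcal N(s_{\boldsymbol\theta^*}-s)\ge C_2\ell^2/4$. We fix $C_2$ large enough for these bounds to be incompatible, so that $\mathbf v(\partial\mathcal E)$ does not meet $\mathcal B$.

Consider the set $\mathcal B\cap\mathbf v(\operatorname{Int}\mathcal E)=\mathcal B\cap\mathbf v(\mathcal E)$. It contains $\mathbf 0$, it is closed by compactness of $\mathcal E$, and it is open in $\mathcal B$ by invariance of domain. It therefore equals $\mathcal B$. By (15) and injectivity, $\mathcal L\subset\operatorname{Int}\mathcal E$. Hence $\mathcal Q$ has a global minimizer, and every global minimizer is a critical point in $\operatorname{Int}\mathcal E$.

*Step 4: expansion of $\hat{\boldsymbol\theta}$.* On $\mathcal E$ use the variable $\mathbf x:=\mathbf I^{1/2}\mathbf h$, so that $|\mathbf x|\le C\ell^2$. Write $\mathcal Q=\mathbf R^\top\mathbf W\mathbf R$, where
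$$
\mathbf R:=\mathbf V^{-1/2}\{\hat{\boldsymbol\nu}-\boldsymbol\nu(\boldsymbol\theta)\},\qquad \mathbf W:=\mathbf V^{1/2}\mathbf V(\boldsymbol\theta)^{-1}\mathbf V^{1/2}.
$$
We have $|s_{\boldsymbol\theta(\mathbf h')}/s_{\boldsymbol\theta(\mathbf h)}-1|\le C|\mathbf h'-\mathbf h|$. Monotonicity and homogeneity of variances then give
$$
\|\mathbf W-\mathrm{Id}\|_S\le Cr\ell^2,\qquad \|\partial\mathbf W/\partial x_k\|_S\le Cr .
$$

For a function $f$ with $f/s$ bounded, let $\boldsymbol\nu[f]$ be the vector with entries $\langle H^2,f\rangle$. If $\mathbf c^\top\hat{\boldsymbol\nu}=\mathbf Y^\top\mathbf M\mathbf Y$ with $\mathbf M$ symmetric, Lemma 3 gives
$$
\mathbf c^\top\boldsymbol\nu[f]=\operatorname{tr}(\mathbf M\boldsymbol\Sigma[f])\le C\|\boldsymbol\Sigma^{1/2}\mathbf M\boldsymbol\Sigma^{1/2}\|_F\,\mathcal N(f)\le C\|\mathbf c\|_{\mathbf V}\,\mathcal N(f).
$$
Thus $|\mathbf V^{-1/2}\boldsymbol\nu[f]|\le C\mathcal N(f)$. By (16), in Euclidean and spectral norm respectively,
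$$
\mathbf R=\mathbf Z-\mathbf D\mathbf x+O(\rho\ell^4),\qquad \partial\mathbf R/\partial\mathbf x^\top=-\mathbf D+O(\rho\ell^2).
$$
Here $\|\mathbf D\|_S\le1$ and $|\mathbf R|\le C\ell^2$. At a minimizer, the first-order conditions read
$$
2(\partial\mathbf R/\partial x_k)^\top\mathbf W\mathbf R+\mathbf R^\top(\partial\mathbf W/\partial x_k)\mathbf R=0,\qquad k=1,\dots,p .
$$
They give $\mathbf D^\top\mathbf R=O(\rho\ell^4)$, and so $\mathbf D^\top\mathbf D\mathbf x=\mathbf D^\top\mathbf Z+O(\rho\ell^4)$. Using (10), (11) and $r^2\ell^6\le\rho\ell^4$, we conclude that
$$
\mathbf x=\mathbf I^{-1/2}\mathbf S+O(\rho\ell^4).
$$

*Step 5: expansion of $\hat\omega$.* Let $\boldsymbol\xi:=\boldsymbol\Sigma^{-1/2}(\mathbf Y-\omega_0\mathbf 1)$, which is standard normal, and let $\mathbf a:=\iota^{-1/2}\boldsymbol\Sigma^{-1/2}\mathbf 1$, which is a unit vector. For a small constant $c_1$ and complex $\mathbf h$ with $\max_k|h_k|\le c_1$, we have $|s_{\boldsymbol\theta(\mathbf h)}/s-1|\le1/4$. The matrix $\mathbf N_{\mathbf h}:=\boldsymbol\Sigma^{-1/2}\boldsymbol\Sigma[s_{\boldsymbol\theta(\mathbf h)}]\boldsymbol\Sigma^{-1/2}$ then satisfies $\|\mathbf N_{\mathbf h}^{-1}-\mathrm{Id}\|_S\le1/3$. Hence
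$$
\psi(\mathbf h):=\frac{\mathbf a^\top\mathbf N_{\mathbf h}^{-1}\boldsymbol\xi}{\mathbf a^\top\mathbf N_{\mathbf h}^{-1}\mathbf a}
$$
is holomorphic in $\mathbf h$, and it is a linear form in $\boldsymbol\xi$ whose coefficient vector has norm at most 2.

Let $\bar\psi$ be the average of $|\psi|$ over the torus $|h_1|=\dots=|h_p|=c_1$. Jensen's inequality gives $\mathbb Ee^{\bar\psi}\le C$, so $\bar\psi\le\ell$ with probability at least $1-C/T$. Cauchy's formula gives $|\psi(\mathbf h)-\psi(\mathbf 0)|\le C|\mathbf h|\bar\psi$ for $|\mathbf h|\le c_1/2$. At $\hat{\mathbf h}:=\hat{\boldsymbol\theta}/\boldsymbol\theta_0-\mathbf 1$, this is at most $Cr\ell^3$. Since $\psi(\hat{\mathbf h})$ and $\psi(\mathbf 0)$ are the last coordinates of $\hat{\boldsymbol\Delta}$ and $\boldsymbol\Delta$, part (i) is proved.

*Step 6: normal approximation.* The vector $\boldsymbol\Delta$ has identity covariance. Its coordinates are
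$$
\Delta_k=\boldsymbol\xi^\top\mathbf M_k\boldsymbol\xi-\operatorname{tr}\mathbf M_k\quad(k\le p),\qquad \Delta_{p+1}=\mathbf a^\top\boldsymbol\xi .
$$
Here $\mathbf M_k:=\frac12\boldsymbol\Sigma^{-1/2}\boldsymbol\Sigma[\dot s_{\mathbf v}]\boldsymbol\Sigma^{-1/2}$, with $\mathbf v$ the $k$th column of $\mathbf I^{-1/2}$. Thus $\|\mathbf M_k\|_F^2=1/2$ and $\|\mathbf M_k\|_S\le r$.

Put $\mathbf u_k:=\mathbf M_k\boldsymbol\xi$ for $k\le p$, and $\mathbf u_{p+1}:=\mathbf a$. For such a vector, [15, Thm. 1.2] bounds the distance to $\gamma_{p+1}$ over convex sets by
$$
804\,(p+1)^{41/24}\Big\{\sum_{k,l}\operatorname{var}\big(\mathbf u_l^\top\nabla_{\boldsymbol\xi}\Delta_k\big)\Big\}^{1/2}.
$$
The non-constant terms are $2\boldsymbol\xi^\top\mathbf M_l\mathbf M_k\boldsymbol\xi$, $2\mathbf a^\top\mathbf M_k\boldsymbol\xi$ and $\mathbf a^\top\mathbf M_l\boldsymbol\xi$. Each has variance at most $4r^2$, so the distance is at most $Cr$.

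The $\delta$-neighborhood of the boundary of a convex set has $\gamma_{p+1}$-measure at most $C\delta$ [16]. Part (ii) now follows from part (i), because $r\ge(2T)^{-1/2}$ implies $1/T\le C\rho$. ∎

Theorem 2 imposes no separate lower bound on the noise levels or on the gaps between correlation times. These may vary with $T$ in any way for which $\rho\log^4T\to0$. When $q=0$, as in the five-component model of [1], the error is simply $Cr\log^4T$. The next corollary gives confidence regions and the rate at a fixed parameter.

**Corollary 1:** *In the setting of Theorem 2, with $\chi_p^2$ a chi-square variable on $p$ degrees of freedom,*
$$
\sup_{x\ge0}\Big|\mathbb P\big(\|\boldsymbol\theta_0/\hat{\boldsymbol\theta}-\mathbf 1\|^2_{\mathbf I(\hat{\boldsymbol\theta})}\le x\big)-\mathbb P(\chi_p^2\le x)\Big|\le C\rho\log^4T .
$$
*For each fixed $\boldsymbol\theta_0$, the matrix $\mathbf I/T$ converges to a positive definite limit $\mathbf I_\infty$, the sequence $\sqrt T\rho$ is eventually bounded, and $\sqrt T(\hat{\boldsymbol\theta}/\boldsymbol\theta_0-\mathbf 1)$ is asymptotically centered normal with covariance $\mathbf I_\infty^{-1}$.*

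*Proof:* For the first claim we may assume $\rho\ell^2\le c$ and work on the event used in the proof of Theorem 2(i). With $\hat{\boldsymbol\Sigma}:=\boldsymbol\Sigma[s_{\hat{\boldsymbol\theta}}]$, the square root of the statistic is
$$
2^{-1/2}\big\|\hat{\boldsymbol\Sigma}^{-1/2}\boldsymbol\Sigma[\partial_{\mathbf e}s_{\boldsymbol\theta(\mathbf h)}]\hat{\boldsymbol\Sigma}^{-1/2}\big\|_F\quad\text{at }\mathbf e=\mathbf h=\hat{\mathbf h}.
$$
Replacing $\hat{\boldsymbol\Sigma}$ by $\boldsymbol\Sigma$ changes it by a factor $1+O(r\ell^2)$. By (16) and Lemma 3, it therefore equals $\|\hat{\mathbf h}\|_{\mathbf I}+O(\rho\ell^4)$, and Theorem 2(ii) gives the claim.

By Theorem 1, $\mathbf v^\top\mathbf I_\infty\mathbf v=\|g_{\mathbf v}\|^2/2$. This is positive for $\mathbf v\ne\mathbf 0$, because the functions $u^\alpha$, $u/(u+b_i)$ and $u/(u+b_i)^2$ are linearly independent. The remaining claims follow from the definition of $\rho$ and Theorem 2. ∎

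## IV. Comparison with the Allan Variance

It is natural to ask whether the Haar wavelet, with a good choice of $\mathbf f$ and of the weighting matrix $\boldsymbol\Omega$, could come within a constant factor of the Cramér–Rao bound. The answer is negative already for white noise plus quantization noise, where $s=\sigma^2u+Q^2u^2$. The cumulated signal is then a random walk observed in noise. The argument below is inspired by the gap between the two-scale volatility estimator [17] and the optimal rate [18] in that model.

**Proposition 1:** *Let $\kappa:=Q^2/\sigma^2$ exceed an absolute constant. Consider any GMWFM estimator of $(\sigma^2,Q^2)$ covered by [1, Thm. 2] and based on the AV at the first $J$ dyadic scales. Whatever $J$, $\mathbf f$ and $\boldsymbol\Omega$ are, the asymptotic variance of its estimate of $\sigma^2$ is at least*
$$
c\,\kappa^{1/6}(\log\kappa)^{-1/3}
$$
*times the asymptotic Cramér–Rao bound.*

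*Proof:* Applied to the increments, the Haar filter of level $j$ has squared gain $G_j$ proportional to $\sin^4(2^{j-2}\lambda)/u^2$. The limiting covariance $\mathbf V_\infty$ of the Haar WV has entries $2\langle G_js,G_ks\rangle$ [2]. By [1, Thm. 2], the asymptotic covariance of the estimator is $\mathbf B\mathbf V_\infty\mathbf B^\top$, where $\mathbf B$ is a left inverse of the Jacobian of the WV. The variance in question is therefore $2\|Gs\|^2$ for a combination $G$ of the $G_j$ with
$$
\langle G,u\rangle=1,\qquad \langle G,u^2\rangle=0 .
$$

Since $8\sin^4x=4(1-\cos2x)-(1-\cos4x)$, we may write
$$
Gu^2=\sum_{l=0}^Ja_l(2-2\cos2^l\lambda).
$$
The Fourier coefficients of $Gu$ are then $k(t)=\sum_la_l(2^l-|t|)_+$. The two constraints say that $k(0)=1$ and $\sum_la_l=0$, so for $t\ge0$,
$$
k(t)=1+\sum_la_l(t-2^l)_+ .
$$
Let $t_0$ be the first positive integer with $k(t_0)\le1/2$, which exists because $k$ has finite support. Then $\sum_tk(t)^2\ge t_0/4$, and the Cauchy–Schwarz inequality gives
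$$
1/4\le t_0^2(1+\log_2t_0)\sum_la_l^2 .
$$
Using $s^2\ge\sigma^4u^2+Q^4u^4$ and Parseval's identity,
$$
\|Gs\|^2\ge\sigma^4\sum_tk(t)^2+2Q^4\sum_la_l^2\ge c\sigma^4\Big\{t_0+\frac{\kappa^2}{t_0^2\log(2t_0)}\Big\}\ge\frac{c\,\sigma^4\kappa^{2/3}}{(\log\kappa)^{1/3}}.
$$
For the last step, consider separately the cases where $t_0$ is above and below $\kappa^{2/3}(\log\kappa)^{-1/3}$.

Finally, put $y:=1/(1+\kappa u)$. By Theorem 1, the asymptotic Cramér–Rao bound for $\sigma^2$ is
$$
2\sigma^4\Big\{\|y\|^2-\frac{\langle y,1-y\rangle^2}{\|1-y\|^2}\Big\}^{-1}.
$$
Direct integration gives $\langle y,1\rangle=(1+4\kappa)^{-1/2}$ and $\|y\|^2=(1+2\kappa)(1+4\kappa)^{-3/2}$. The bound is thus equivalent to $8\sigma^4\sqrt\kappa$ as $\kappa\to\infty$, and the ratio of the two variances gives the claim. ∎

Optimality within the class of dyadic AV estimators is therefore compatible with an unbounded loss of efficiency. By Corollary 1, the estimator of Sec. III has no asymptotic loss at any value of $\kappa$.

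## V. Conclusions

For Gaussian composite sensor models, the GMWM built on an explicit, model-free wavelet bank agrees with the efficient score expansion up to $C\rho\log^4T$. Its distribution is normal with the Cramér–Rao covariance up to an error of the same order, uniformly over the parameter space. For these models, this replaces the pointwise limit and within-class optimality of [1] by a finite-sample bound and full efficiency. Changing the function $\mathbf f$ or the weighting cannot achieve this with the dyadic Allan variance. We have not optimized the constants, the filter lengths or the power of the logarithm, and we have not assessed the numerical cost or performance of the estimator.
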